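# On the Price of Associative Merging in Random Search with a Learning Memory

Claude

*Autonomous unpublished manuscript*

A random search with a learning memory keeps a short record for each point and merges it with new data. Suppose that the noise has a central moment of order $t\ge2$ bounded by $\sigma^t$, and that nothing is known about the location of the mean. Consider any deterministic, continuous, commutative and associative merging operation on records of $d$ real numbers. It is shown that every estimate made from the record of $N\ge8$ observations errs by more than $3\sigma$ with probability at least $2^{-24t(d\log_2N)^3}$ in the worst case. Associativity cannot be omitted. A continuous and commutative operation on two numbers, tuned to a known $\sigma$ and a tolerance $\epsilon$, has error probability at most $2\exp(-N\epsilon^2/(2\sigma^2+2\epsilon^2))$, simultaneously for all orders of merging.

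## I. Introduction

Let $Q(w)$ be the mean of a noisy loss that can be observed at any point $w$ of a search domain. The minimization procedure of Devroye [1] remembers two numbers for each stored point, an estimate $Y$ and an experience $N$. When the point is visited again, old and new data are merged by

$$(Y,N)*(Y',N')=\Big(\frac{NY+N'Y'}{N+N'},\;N+N'\Big).\tag{1}$$

If the noise has a moment of order $t\ge2$, Lemma 2 of [1] bounds the probability of an error $\epsilon$ at any experience $N\ge\lambda$, for large $\lambda$, by

$$C_1\epsilon^{-t}\lambda^{1-t}+C_2\exp(-C_3\lambda\epsilon^2).\tag{2}$$

The constants do not depend on the value of $Q(w)$. The first term is the reason why the convergence theorem of [1] asks for polynomially growing batches in such environments. We ask whether this term can be removed by a better record and a better operation than (1).

Without a restriction on the record, exponential bounds are well known. Catoni's estimate [2] has the best constant, but it is computed from the whole sample. At confidence $1-\delta$, the median of means (see [3]) and the trimmed mean [4] keep on the order of $\log(1/\delta)$ numbers. Bahmani [5] uses the empirical characteristic function, and incurs a term that depends on the mean unless the estimate is refined iteratively. Clipped stochastic approximation [6] needs little storage, but it updates a running estimate and does not merge two records. Wu, Wang and Deng [7] count the working bits needed by streaming estimates. Summaries that tolerate any order of merging were studied systematically by Agarwal et al. [8]. For records that are sums of continuous features, Wagstaff et al. [9] use the Borsuk-Ulam theorem to show that certain symmetric functions cannot be approximated in low dimension.

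We obtain two results.

(i) No continuous, commutative and associative operation on records of fixed size can replace (2) by a bound smaller than $\exp(-O(\log^3\lambda))$. An exponential bound at experience $N$ requires on the order of $N^{1/3}/\log N$ numbers or more.

(ii) If associativity alone is given up and a variance bound is known, two numbers attain Catoni's bound in every order of merging.

In (i) the operation need not be a sum, and it need not be smooth or cancellative. We know of no earlier lower bound for mean estimation in this generality, nor of an earlier record with property (ii).

Several ingredients are borrowed. The proof of (i) creates auxiliary data and then undoes their creation, as in Bennett's reversible computation [10]. The operation in (ii) cancels conflicting evidence as in the majority vote of Boyer and Moore [11]. Its key inequality is the convexity of Busemann functions on a Euclidean cone [12], for which we give a direct proof. The exponential moment argument is Catoni's. It was used with the sine function in [5] and made uniform in time in [13].

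## II. Problem Formulation

Observations at a point $w$ are independent, with distribution $F_w$ and mean $Q(w)$. For $t\ge2$ and $\sigma>0$, let $\mathcal E_t(\sigma)$ be the class of distributions on the line with $E|Y-EY|^t\le\sigma^t$. The mean is unrestricted, and $\mathcal E_t(\sigma)\subset\mathcal E_2(\sigma)$. An environment is in $\mathcal E_t(\sigma)$ if every $F_w$ is. We write $\lg$ for $\log_2$.

We need only the following features of the search in [1].

- At iteration $n=0,1,\dots$, a trial point is selected, possibly at random and in the light of the past, and $\lambda_n$ observations are made there.
- These observations either open a new record or are merged into the stored record of that point. The choice is made before they are seen.
- The resulting estimate is compared with that of the current best point, the basepoint, and the point with the lower estimate becomes the basepoint.
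- Other records may be kept or dropped at will.

An **order-free record of size $d$** is a sequence of continuous symmetric maps $f_n:\mathbb R^n\to\mathbb R^d$, $n\ge1$, such that

$$f_n(x)=f_n(x')\quad\Longrightarrow\quad f_{n+1}(x,y)=f_{n+1}(x',y)\ \text{ for all } y\in\mathbb R.\tag{3}$$

Thus the record can be updated without the old data, and it does not depend on their order. The number $n$ of observations is available free of charge.

Suppose that $*$ is a continuous, commutative and associative operation on a subset of $\mathbb R^d$, and that $\varphi$ maps the line continuously into this subset. Then $\varphi(y_1)*\cdots*\varphi(y_n)$ is an order-free record. The operation may also use the two counts, so (1) is an example with $d=1$. Other examples are averages of arbitrary continuous features, the $j$ largest and the $j$ smallest observations, and combinations of these.

No regularity is required of the estimate computed from the record. It may be randomized, and both record and estimate may be designed for given $t$, $\sigma$ and final sample size.

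## III. The Merging Procedure

Fix a scale $\tau>0$. A record is either empty or a pair $(Y,R)$ with $R>0$, where $Y$ is the estimate and $R$ takes the place of the experience. A single observation $y$ has the record $(y,1)$. The empty record is neutral for merging, and any pair with $R=0$ is regarded as empty.

To merge $(Y,R)$ and $(Y',R')$, put $\theta=(Y'-Y)/\tau$ and $z=R+R'e^{i\theta}$, and let

$$(Y,R)\circ(Y',R')=\begin{cases}(Y+\tau\arg z,\ |z|)&\text{if }|\theta|<\pi,\\ (Y,\ R-R')&\text{if }|\theta|\ge\pi,\ R\ge R',\\ (Y',\ R'-R)&\text{if }|\theta|\ge\pi,\ R<R'.\end{cases}\tag{4}$$

Here $\arg z\in(-\pi,\pi)$. A record is thus a vector of length $R$ and angle $Y/\tau$, where the angle is not reduced modulo $2\pi$. Vectors less than half a turn apart are added. Otherwise the shorter one cancels part of the longer one. As $\tau\to\infty$, (4) tends to (1).

The operation is commutative. It is also continuous when a record is stored as $(RY,R)\in\mathbb R^2$, with the empty record at the origin. Indeed, the cases agree in the limit $|\theta|\to\pi$. Continuity at the empty record follows because the new estimate lies between $Y$ and $Y'$, and within $\pi\tau$ of the estimate with the larger weight.

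The operation is not associative. If three observations are pairwise more than $\pi\tau$ apart, the two that are merged first cancel, and the third survives.

By a **merging** of $Y_1,\dots,Y_N$ we mean the result of combining $(Y_1,1),\dots,(Y_N,1)$ by (4), in any order and with any bracketing.

## IV. Theorems On The Probability Of Error

**Theorem 1:** Let $Y_1,Y_2,\dots$ be independent with a common distribution in $\mathcal E_2(\sigma)$ and mean $Q$. Let $\epsilon>0$, let $\tau=(\sigma^2+\epsilon^2)/\epsilon$, and let $\lambda\ge1$ be an integer. Outside an event of probability at most

$$g=2\exp\Big(-\frac{\lambda\epsilon^2}{2(\sigma^2+\epsilon^2)}\Big),\tag{5}$$

every merging of $Y_1,\dots,Y_N$, for every $N\ge\lambda$, is a nonempty record $(Y,R)$ with $|Y-Q|<\epsilon$.

The proof is in the Appendix. The order of merging may depend on the data. For Gaussian noise, no estimate has a worst-case exponent better than $\epsilon^2/2\sigma^2$ per observation [2, Proposition 6.1]. The exponent in (5) is therefore optimal up to the factor $1+\epsilon^2/\sigma^2$.

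**Theorem 2:** Let the environment be in $\mathcal E_2(\sigma)$, and let $\lambda_0,\dots,\lambda_n\ge\lambda$. Suppose that the search forms all its records by (4), with $\tau$ as in Theorem 1. With probability at least $1-(n+1)g$, every estimate formed up to iteration $n$ is within $\epsilon$ of the true value. On this event, no comparison prefers a point that is worse than its rival by $2\epsilon$ or more.

**Proof:** At most $n+1$ records are opened. When one is opened at $w$, attach to it an infinite sequence that is, given the past, independent with distribution $F_w$. Let all observations that enter this record be taken from the sequence in turn. This does not change the law of the search. Whenever the record is consulted, it is a merging of an initial segment of length at least $\lambda$. Apply Theorem 1 to each sequence and add the probabilities. ∎

We turn to order-free records. The main step is deterministic. It says that a few entries can conceal the common value of all the others.

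**Theorem 3:** Let $(f_n)$ be an order-free record of size $d$. Let $N\ge8$ and $k=\lceil18d^2\lg N\rceil$, and assume that $N\ge2k$. Let $S$ be a finite set of at least $N^{d\lg N}$ real numbers. Then there exist distinct $a,a'\in S$, and numbers $u_1,\dots,u_k,u_1',\dots,u_k'$ in the convex hull of $S$, such that

$$f_N(a,\dots,a,u_1,\dots,u_k)=f_N(a',\dots,a',u_1',\dots,u_k').\tag{6}$$

**Theorem 4:** Let $(f_n)$ be an order-free record of size $d$, let $t\ge2$, $\sigma>0$ and $N\ge8$, and put

$$\eta=2^{-24\,t\,(d\lg N)^3}.\tag{7}$$

(i) For every estimate $\hat Q$ computed from $f_N(Y_1,\dots,Y_N)$, there is a distribution in $\mathcal E_t(\sigma)$, with mean $Q$, for which $P\{|\hat Q-Q|>3\sigma\}\ge\eta$.

(ii) Suppose that two points are observed $N$ times each, and that a rule selects one of them on the basis of the two records. There is an environment in $\mathcal E_t(\sigma)$ in which the two means differ by more than $3\sigma$ and the worse point is selected with probability at least $\eta$.

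Both proofs are in the Appendix.

**Remarks:** At $\epsilon=3\sigma$, the two numbers of (4) give an error probability of at most $2e^{-0.45N}$. By (7), an order-free record can match this for large $N$ only if $d\ge c(N/t)^{1/3}/\lg N$, where $c>0$ is universal.

More generally, suppose that an order-free record yields the sub-Gaussian accuracy $K\sigma\sqrt{\log(1/\delta)/N}$ with confidence $1-\delta$ throughout $\mathcal E_2(\sigma)$, at some $N\ge\max(8,K^2\log(1/\delta))$. Then

$$d\ge\frac{(\lg(1/\delta)/48)^{1/3}}{\lg N}.$$

If this accuracy is required already at sample sizes of order $\log(1/\delta)$, the record must have size $(\log(1/\delta))^{1/3-o(1)}$ or more. The trimmed mean [4] shows that size $O(\log(1/\delta))$ is enough.

Two other hypotheses of Theorem 4 are also needed. Without continuity, the sorted sample could be coded in one real number. If the mean were known to lie in a fixed bounded interval, an average of clipped observations would have an exponential bound. Theorem 4 therefore concerns bounds that are uniform in the location of the mean, as (2) and (5) are. It does not exclude convergence in any one fixed environment.

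## V. Conclusion

For a known variance bound and tolerance, the polynomial term in (2) can be removed without enlarging the record of [1]. It cannot be replaced by an exponential term, or even by $\exp(-\lambda^\gamma)$ with $\gamma>0$, if records are continuous, of bounded size and independent of the order of the data.

We have not determined the best powers of $d$ and $\lg N$ in (7). In particular, we do not know whether the error probability of every order-free record of fixed size is bounded below by a power of $N$. Randomized merging, and operations that are associative but not commutative, are not covered by the lower bound.

## VI. Appendix

Put $h(x)=\cos(\min(|x|,\pi))$ and $s(x)=h(x-\pi/2)$. Then $s(x)=\sin x$ on $[-\pi/2,3\pi/2]$, and $s(x)=-1$ elsewhere.

**Lemma 1:** Let $\tau=1$ and $(Y'',R'')=(Y,R)\circ(Y',R')$. For every real $a$,

$$R''h(Y''-a)\ge Rh(Y-a)+R'h(Y'-a),$$

where an empty record contributes zero.

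**Proof:** We may take $a=0$ and $R\ge R'>0$. We use the fact that

$$\cos\alpha+\cos\beta\le0\quad\text{if }\alpha,\beta\in[0,\pi]\text{ and }\alpha+\beta\ge\pi.\tag{8}$$

If $|Y-Y'|\ge\pi$, the claim reduces to $h(Y)+h(Y')\le0$, which follows from (8).

Let $|Y-Y'|<\pi$. Then $Y$ and $Y'$ are within $\pi$ of $Y''$, and $R''e^{iY''}=Re^{iY}+R'e^{iY'}$. Define $v(x)=\cos x$ if $|Y''|\le\pi$, and $v(x)=-\cos(x-Y'')$ otherwise. In both cases $v(Y'')=h(Y'')$.

Moreover, $v(x)\ge h(x)$ for $|x-Y''|\le\pi$. This is clear in the first case. In the second case it is (8) with $\alpha=\min(|x|,\pi)$ and $\beta=|x-Y''|$. Since $v$ is a linear combination of sine and cosine,

$$Rh(Y)+R'h(Y')\le Rv(Y)+R'v(Y')=R''v(Y'')=R''h(Y'').\qquad∎$$

**Lemma 2:** For all real $x$, $e^{-s(x)}\le p(x):=1-x+x^2/2$.

**Proof:** If $x\le-\pi/2$ or $x\ge\pi$, then $p(x)>e$ and $s(x)\ge-1$. On $[2,\pi]$ we have $p\ge1$ and $s\ge0$. On $[-\pi/2,2]$, consider $\psi(x)=\log p(x)+\sin x$. We have $\psi(0)=0$ and

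$$\psi'(x)=\frac{x^2}{2p(x)}-(1-\cos x).$$

On $[0,2]$, $0<p\le1$, so that $\psi'\ge0$. On $[-\pi/2,0]$,

$$\frac1{p(x)}\le\frac1{1+|x|}\le1-\frac{x^2}{12}\qquad\text{and}\qquad1-\cos x\ge\frac{x^2}2\Big(1-\frac{x^2}{12}\Big),$$

so that $\psi'\le0$. Hence $\psi\ge0$ on $[-\pi/2,2]$. ∎

**Proof of Theorem 1:** Let $X_i=(Y_i-Q+\epsilon)/\tau$. By Lemma 1 and induction on the bracketing, every merging $(Y,R)$ of $Y_1,\dots,Y_N$ satisfies

$$R\,s\big((Y-Q+\epsilon)/\tau\big)\ge\sum_{i=1}^Ns(X_i).$$

The function $s$ is positive only on $(0,\pi)$. So if the sum is positive, then $R>0$ and $Y>Q-\epsilon$.

By Lemma 2,

$$Ee^{-s(X_i)}\le1-\frac\epsilon\tau+\frac{\sigma^2+\epsilon^2}{2\tau^2}=1-\frac{\epsilon^2}{2(\sigma^2+\epsilon^2)}.$$

Thus $\Pi_N=\exp(-\sum_{i\le N}s(X_i))$ is a nonnegative supermartingale. The maximal inequality gives

$$P\{\sup_{N\ge\lambda}\Pi_N\ge1\}\le E\Pi_\lambda\le g/2.$$

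The operation (4) commutes with the reflection $Y\mapsto-Y$, so the inequality $Y<Q+\epsilon$ is handled in the same way. ∎

For the rest of the Appendix, fix an order-free record of size $d$. A *sample* is a finite multiset of real numbers. The union of samples is written as a sum, and $j\langle a\rangle$ denotes $j$ copies of $a$. Write $A\sim A'$ if the two samples have the same size and the same record. This is an equivalence relation, and (3) gives

$$A\sim A'\quad\Longrightarrow\quad A+C\sim A'+C\ \text{ for every sample }C.\tag{9}$$

The converse of (9) may fail, and this is the main difficulty. The next lemma changes the value of a block of entries, but only in the presence of a large auxiliary sample that cannot be cancelled.

**Lemma 3:** Let $M\ge1$ be an integer, and let $S$ be a finite set of at least $2(d+1)$ real numbers. There exist

- a set $S'\subset S$ with $|S'|\ge|S|/(4M)^d$, and
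- a sample $C$ of size $d(M-1)$, with at most $d+1$ distinct values, all in $S$,

with the following property. For all $a,c\in S'$ there are samples $X,X'$ of size $2d$, with entries in the convex hull of $S$, such that

$$M\langle a\rangle+X+C\ \sim\ M\langle c\rangle+X'+C.\tag{10}$$

**Proof:** Fix $b\in S$. For $c\in S\setminus\{b\}$, let $\gamma_c:[0,M]\to\mathbb R^M$ be the path from $(b,\dots,b)$ to $(c,\dots,c)$ that moves coordinate $i+1$ linearly from $b$ to $c$ during the interval $[i,i+1]$. For $x\in[i,i+1]$, with $0\le i\le M-1$, we have, as samples,

$$\begin{aligned}\gamma_c(x)&=i\langle c\rangle+(M-1-i)\langle b\rangle+\langle z\rangle,\\ \gamma_c(M-x)&=(M-1-i)\langle c\rangle+i\langle b\rangle+\langle z'\rangle,\end{aligned}\tag{11}$$

where $z$ and $z'$ lie between $b$ and $c$.

The Borsuk-Ulam theorem [14] states that a continuous map from the $d$-sphere to $\mathbb R^d$ takes equal values at some antipodal pair. Let $J\subset S\setminus\{b\}$ have $d+1$ elements. Apply the theorem on the boundary of the cube $[0,M]^J$ to the record of $\sum_{c\in J}\gamma_c(x_c)$. It gives a boundary point $x$ with

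$$\sum_{c\in J}\gamma_c(x_c)\ \sim\ \sum_{c\in J}\gamma_c(M-x_c).\tag{12}$$

After exchanging the two sides if necessary, $x_a=M$ for some $a\in J$. Fix one such $a$ and call it the leader of $J$. For each $c\in I=J\setminus\{a\}$, fix $i_c\in\{0,\dots,M-1\}$ with $x_c\in[i_c,i_c+1]$. Call $(I,(i_c)_{c\in I})$ the type of $J$.

There are $\binom{|S|-1}{d+1}$ sets $J$ and at most $\binom{|S|-1}{d}M^d$ types. Some type is therefore shared by at least

$$\frac{|S|-1-d}{(d+1)M^d}\ge\frac{|S|}{2(d+1)M^d}\ge\frac{|S|}{(4M)^d}$$

sets. Their leaders are distinct. Let $S'$ be the set of these leaders, and for this type put

$$C=\sum_{c\in I}\big(i_c\langle c\rangle+(M-1-i_c)\langle b\rangle\big),\qquad C'=M\langle b\rangle+\sum_{c\in I}\big((M-1-i_c)\langle c\rangle+i_c\langle b\rangle\big).$$

By (11) and (12), each $a\in S'$ has samples $Z_a,Z_a'$ of size $d$, with entries in the convex hull of $S$, such that

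$$M\langle a\rangle+C+Z_a\sim C'+Z_a'.$$

For $a,c\in S'$, two applications of (9) give

$$M\langle a\rangle+C+Z_a+Z_c'\ \sim\ C'+Z_a'+Z_c'\ \sim\ M\langle c\rangle+C+Z_c+Z_a'.$$

This is (10). ∎

**Proof of Theorem 3:** All entries below lie in the convex hull of $S$. Let $m$ be the largest integer with $18d\,2^m\le N$. Then $0\le m\le\lg N-4$.

*Step 1: nested sets.* Put $S_{-1}=S$. For $j=0,\dots,m$, apply Lemma 3 to $S_{j-1}$ with $M=2^j$, and call the results $S_j$ and $C_j$. Each application keeps at least a fraction $N^{-d}$ of the set, and there are at most $\lg N-3$ applications. Every set therefore has at least $N^{3d}\ge2(d+1)$ elements, as the lemma requires. Note that $C_0$ is empty and that the values of $C_j$ lie in $S_{j-1}$. Choose distinct $a,a'\in S_m$.

*Step 2: substitutes.* Call a sample $K$ a substitute for $C$ if $K\sim C+H$ for some sample $H$. In that case $A+C\sim A'+C$ implies

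$$A+K\ \sim\ A+C+H\ \sim\ A'+C+H\ \sim\ A'+K.\tag{13}$$

So $K$ can take the place of $C$ in (10). It is restored afterwards and can be used again. Any sample containing a substitute is also a substitute.

We construct samples $K_0\subset K_1\subset\dots\subset K_m$, consisting mostly of copies of $a$, such that $K_j$ is a substitute for $C_j$. Let $K_0$ be empty, and suppose that $K_{j-1}$ has been constructed.

The sample $C_j$ has size less than $d2^j$ and at most $d+1$ distinct values. It is therefore contained in $\sum_{i=1}^q2^{j-1}\langle c_i\rangle$ for some $c_1,\dots,c_q\in S_{j-1}$, not necessarily distinct, with $q\le2d+(d+1)\le4d$. Since $a\in S_{j-1}$, (10) and (13) provide samples $X_i,X_i'$ of size $2d$ with

$$2^{j-1}\langle a\rangle+X_i+K_{j-1}\ \sim\ 2^{j-1}\langle c_i\rangle+X_i'+K_{j-1}.$$

Use these $q$ relations one after another, each time with the same copy of $K_{j-1}$. This gives

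$$K_j:=K_{j-1}+\sum_{i=1}^q\big(2^{j-1}\langle a\rangle+X_i\big)\ \sim\ K_{j-1}+\sum_{i=1}^q\big(2^{j-1}\langle c_i\rangle+X_i'\big).$$

The right side contains $C_j$, so $K_j$ is a substitute for $C_j$.

The final sample $K=K_m$ is a substitute for each of $C_0,\dots,C_m$. It consists of at most $4d2^m$ copies of $a$ together with a sample $V$ of size at most $8d^2m$. The same construction with $a'$ gives a sample $K'$, which consists of at most $4d2^m$ copies of $a'$ and a sample $V'$ of size at most $8d^2m$.

*Step 3: moving the common value.* Since $N<36d2^m$, the sample $(N-k)\langle a\rangle$ can be cut into at most $36d+m$ blocks with sizes in $\{1,2,\dots,2^m\}$. For each block, of size $2^j$ say, take the sample $X$ that (10) requires at level $j$ to change $a$ into $a'$. These samples, together with $V$ and $V'$, have total size at most

$$2d(36d+m)+16d^2m\le18d^2(m+4)\le k.$$

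Pad their union with copies of $a$ to obtain a sample $U$ of size exactly $k$.

Start from $(N-k)\langle a\rangle+U$ and change the blocks one at a time. Since $N-k\ge N/2\ge9d2^m$, the blocks other than the current one hold at least $8d2^m$ entries, each equal to $a$ or $a'$. At least $4d2^m$ of them have the same value. With $V$ or $V'$, they supply a copy of $K$ or $K'$.

By (9), (10) and (13), the current block can therefore be changed from $a$ to $a'$ without changing the record. Its own sample $X$ becomes $X'$, and everything else is restored. After the last block we have

$$(N-k)\langle a\rangle+U\ \sim\ (N-k)\langle a'\rangle+U'$$

with $|U'|=k$, which is (6). ∎

**Proof of Theorem 4:** By rescaling the arguments of the $f_n$, we may take $\sigma=1$. We first find $F,F'\in\mathcal E_t(1)$ whose means differ by at least 7, and a vector $r$, such that the record of $N$ observations equals $r$ with probability at least $2\eta$ under each. Let $k=\lceil18d^2\lg N\rceil$, so that $k\le19d^2\lg N$.

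*Case $N\ge2k$.* Here $N\ge36\lg N$, which forces $\lg N\ge8$. Let $D=\lceil N^{d\lg N}\rceil$, apply Theorem 3 to $S=\{8,16,\dots,8D\}$, and let $r$ be the common value in (6).

Put $\rho=(16D)^{-t}$. Under $F$, let $Y=a$ with probability $1-\rho$, and otherwise let $Y=u_i$ with $i$ uniform on $\{1,\dots,k\}$. Then $\|Y-a\|_t\le1/2$. Hence $|EY-a|\le1/2$ and $\|Y-EY\|_t\le1$. Define $F'$ in the same way from $a'$ and the $u_i'$. The two means differ by at least 7.

Since $N\rho\le1/2$, each of the two sequences in (6) has probability at least

$$(1-\rho)^{N-k}(\rho/k)^k\ge\tfrac12(\rho/k)^k$$

under its own distribution. Furthermore,

$$\lg(k/\rho)\le\lg N+t(5+d\lg^2N)\le\tfrac{77}{64}\,td\lg^2N.$$

It follows that $2+k\lg(k/\rho)\le24t(d\lg N)^3$, so this probability is at least $2\eta$.

*Case $N<2k$.* Let $F$ be the point mass at 0. Let $F'$ put mass $16^{-t}$ at 0 and the remaining mass at 8. As above, $F'\in\mathcal E_t(1)$ and the means differ by at least 7. Take $r=f_N(0,\dots,0)$. Under either distribution this value has probability at least $2^{-4tN}$. That is at least $2\eta$, because $\lg N\ge3$ and

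$$4tN\le152\,td^2\lg N\le17t(d\lg N)^3.$$

To prove (i), note that the conditional law of $\hat Q$, given that the record equals $r$, is the same under $F$ and $F'$. No number is within 3 of both means. For one of the two distributions, the conditional probability of an error larger than 3 is therefore at least $1/2$.

To prove (ii), give the first point the distribution $F$ or $F'$, and let the second point be noiseless, with its value halfway between the two means. The gap is at least $7/2$ in both environments, and the better point is different in the two. When the first record equals $r$, the rule receives the same input in both. In one of them it selects the worse point with conditional probability at least $1/2$. ∎
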